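# A Dilogarithm Law for Heavy-tailed Regression and the Minimal Panel Length for Homogeneity Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust methods for panel data rest on the principle that errors with finite variance permit the same exponential concentration as Gaussian errors. This principle is known when the number of periods is a large multiple of the number of regressors. We determine how far it extends and what replaces it. Consider a regression with $T$ observations, of which $m$ degrees of freedom remain after the nuisance regressors are removed, and let $L=\log(eT/m)$. We prove that the minimax probability of missing the coefficient of a Gaussian regressor by $r$ is

$$\exp\Big\{-(1+o(1))\,\frac{m}{2L}\int_0^{Lr^2}\frac{\log(1+u)}{u}\,du\Big\}.$$

The formula holds throughout the moderate deviation range whenever $m/\log T\to\infty$. It shows that sub-Gaussian accuracy at confidence $1-e^{-s}$ is possible if and only if $m\gtrsim s\log(eT/s)$. We then study panels with $N$ units, $p$ covariates, latent factors and an unrestricted homogeneity structure. When $\log p=o(\log N)$ and $\ell=\log(p/\log N)\to\infty$, the sharp threshold for recovering groups with a fixed gap is $T=p+(4+o(1))\,\ell\log N/(\log\ell)^2$, whatever the gap.

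**Keywords:** heavy tails, minimax error exponent, many regressors, interactive effects, homogeneity structure

## 1. Introduction

Panels with many covariates leave few observations for each unit-specific coefficient, and their errors often have heavy tails. Xiao, Ke and Li (2021) address both features with the interactive effects model

$$y_{it}=\alpha_i+\mathbf X_{it}^{\mathrm T}\beta_i+\mathbf f_t^{\mathrm T}\lambda_i+\varepsilon_{it},\qquad \mathbf X_{it}=\mathbf B_i\mathbf f_t+\mathbf u_{it},\qquad i\le N,\ t\le T, \tag{1}$$

where $\beta_i\in\mathbb R^p$ and the factors $\mathbf f_t\in\mathbb R^q$ are latent. Their aim is to learn the homogeneity structure

$$\beta_{ij}=\beta_{0,k}\quad\text{for }(i,j)\in A_k,\qquad k=1,\ldots,K+1, \tag{2}$$

in which $K$, the distinct values $\beta_{0,k}$ and the partition $\{A_k\}$ are unknown. Related structures are studied by Ke, Fan and Wu (2015), Su and Ju (2018) and Zhu, Jin and Han (2026).

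Xiao, Ke and Li fit each unit by Huber regression, sort the $Np$ estimates and look for jumps. The estimates must be accurate simultaneously, so success depends on the far tail of a single estimate. Their model allows any $p+q+1<T$, but their exponential bound at level $s$ requires $T\ge32(p+q+1)^2s$.

This leaves two questions. What is the best possible tail probability for one coefficient when the number of regressors may be close to $T$? How long must a heavy-tailed panel be for its homogeneity structure to be learnable?

### 1.1 Our Contributions

Put $m=T-p-q$ and $L=\log(eT/m)$, and define

$$\mathcal D(x)=\int_0^x\frac{\log(1+u)}u\,du=-\mathrm{Li}_2(-x),\qquad \Lambda(r)=\frac m{2L}\,\mathcal D(Lr^2). \tag{3}$$

Theorem 1 identifies $\Lambda(r)$, including its leading constant, as the minimax error exponent under finite variance. The upper bound allows arbitrary nuisance regressors and martingale difference errors. The lower bound holds already for a Gaussian design and i.i.d. symmetric errors with a known law.

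When $Lr^2\to0$, the exponent is the Gaussian one, $mr^2/2$. The optimal Gaussian constant is therefore attainable when the number of regressors is any fixed fraction of $T$, and well beyond. When $Lr^2\to\infty$, the exponent is only $m\log^2(Lr^2)/(4L)$, and no estimator is sub-Gaussian. Theorem 2 and Corollary 2 turn this law into necessary and sufficient conditions for learning (2).

### 1.2 Organization of the Paper

Section 2 treats one coefficient with observable factors. Section 3 treats homogeneity learning with latent factors. All proofs are in the appendices.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_k(\cdot)$ for the $k$th largest singular value, and $\phi_s$ for the $N(0,s\mathbf I_m)$ density. Limits are taken as $T\to\infty$, and other quantities may depend on $T$. Estimators may be randomized.

## 2. Robust Estimation of an Individual Coefficient

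In this section, we state the minimax law, construct an estimator that attains it, and describe the least favorable errors.

### 2.1 The Minimax Exponent with Observable Factors

Fix one unit and one covariate. If the factors are observed, (1) becomes

$$\mathbf y=\beta\mathbf x+\mathbf Z\gamma+\varepsilon\in\mathbb R^T, \tag{4}$$

where the $T-m$ columns of $\mathbf Z$ hold the intercept, the factors and the other covariates. We condition on $\mathbf Z$ and make no assumption about it.

**Condition 1**

*(a) $\mathbf x\sim N(\mathbf Z\mathbf a,v\mathbf I_T)$ for an unknown vector $\mathbf a$ and an unknown $v\ge1$.*

*(b) The vector $\varepsilon$ is independent of $\mathbf x$. Given $\varepsilon_1,\ldots,\varepsilon_{t-1}$, the error $\varepsilon_t$ has mean zero and variance at most one.*

Other known bounds on the two variances are handled by rescaling. Define

$$\mathcal R(r)=\inf_{\widehat\beta}\,\sup\ \mathbb P(|\widehat\beta-\beta|\ge r),$$

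where the supremum is over $\beta$, $\gamma$, $\mathbf Z$ and all laws satisfying Condition 1.

**Condition 2** *$m/\log T\to\infty$, $\Lambda(r)\to\infty$ and $\Lambda(r)/m\to0$.*

The last two requirements describe the moderate deviation range. They cover every $r\to0$ with $mr^2\to\infty$, and every fixed $r$ when $m/T\to0$.

**Theorem 1** *Under Condition 2,*

$$\mathcal R(r)=\exp\{-(1+o(1))\Lambda(r)\}.$$

*The lower bound remains true if the entries of $(\mathbf x,\mathbf Z)$ are i.i.d. $N(0,1)$ and the errors are i.i.d. from a suitable known symmetric law, independently of the design.*

For comparison, least squares has tail probability at most $(1+r^2)^{-m/2}$ under standard Gaussian errors. Its squared confidence radius at level $1-e^{-s}$ is therefore at most $(2+o(1))s/m$ when $s=o(m)$. The next result gives the factor by which heavy tails inflate this quantity.

**Corollary 1** *Let $m/\log T\to\infty$, $s\to\infty$ and $s=o(m)$. Put*

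$$r_*=\inf\{r:\mathcal R(r)\le e^{-s}\},\qquad \mathcal V=\frac{mr_*^2}{2s},\qquad a=\frac{sL}m.$$

*(i) If $a\to0$, then $\mathcal V\to1$.*

*(ii) If $a\to a_0\in(0,\infty)$, then $\mathcal V\to\mathcal D^{-1}(2a_0)/(2a_0)>1$.*

*(iii) If $a\to\infty$, then $\mathcal V=\exp\{(2+o(1))\sqrt a\}$.*

*In particular, $\mathcal V$ stays bounded if and only if $s\log(eT/s)=O(m)$.*

**Remark 1** *For a mean, the Gaussian constant under finite variance is due to Catoni (2012) and, with unknown variance, to Lee and Valiant (2022). For regression on $d$ variables, Hsu and Sabato (2016) need of order $ds$ observations, up to logarithms. Lugosi and Mendelson (2020), Sun, Zhou and Fan (2020) and El Hanchi, Maddison and Erdogdu (2024) obtain Gaussian rates for the whole coefficient vector once the sample size is at least a large multiple of $d$. Tajdini et al. (2026) treat errors without a variance. These papers allow more general covariates, but their bounds hold up to constants and do not reach $d/T\to1$. The proportional theory of El Karoui et al. (2013) and Donoho and Montanari (2016) gives the typical error of M-estimators under a fixed error law. It does not concern minimax tail probabilities. We know of no earlier result that identifies the exponent (3) or the boundary in Corollary 1.*

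### 2.2 Construct the Estimator

Fix $\eta\in(0,1/10)$ and set

$$\bar L=\max(L,\eta/r^2),\quad R=\bar Lr^2,\quad \kappa=\log(1+R),\quad \theta=\kappa/\bar L,\quad \omega=m\theta/2,\quad \tau=\eta^2/\sqrt m. \tag{5}$$

**Step 1: Remove the nuisance regressors.** Choose an $m\times T$ matrix $\mathbf Q$, depending only on $\mathbf Z$, with $\mathbf Q\mathbf Q^{\mathrm T}=\mathbf I_m$ and $\mathbf Q\mathbf Z=0$. Write its $t$th column as $\sqrt{h_t}\,\mathbf v_t$ with $\|\mathbf v_t\|=1$, so that $\sum_th_t=m$. Independently draw $\mathbf n\sim N(0,\mathbf I_m)$ and $\chi>0$ with $\chi^2\sim\chi^2_m$. Put

$$\xi=\chi\,\mathbf Q\mathbf x/\|\mathbf Q\mathbf x\|,\qquad \mathbf z=\mathbf Q\mathbf y+\eta\mathbf n.$$

**Step 2: Form a reference density for the residual.** For $s>0$, let

$$g_s(\mathbf e)=\sum_{\mathbf k\in\mathbb Z^T}\Pi(\mathbf k)\,\phi_s\Big(\mathbf e-\sum_tk_t\mathbf v_t\Big),\qquad \Pi(\mathbf k)=e^{-\omega}\prod_{t:k_t\ne0}\frac{\omega}{4Tk_t^2}.$$

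This describes a few outliers plus Gaussian noise of variance $s$. Define a probability measure on $(0,R]$ by

$$w(du)=\frac1\kappa\Big\{\frac{u}{(1+u)^2}\,du+\frac R{1+R}\,\delta_R(du)\Big\},$$

and put

$$g=\exp\int\log g_{\eta+u/\kappa}\ w(du).$$

Since $\sum\Pi(\mathbf k)\le e^{-\omega}(1+\omega/T)^T\le1$, Jensen's inequality gives $\int g\le1$.

**Step 3: Form the score.** Let $\mathcal B=\{b\in\tau\mathbb Z:|b|\ge2r\}$ and $\mathcal Kf=\sum_{b\in\mathcal B}\phi_{b^2}*f$. Define

$$\rho=\sum_{b\in\mathcal B}\Big(\frac{2\theta e^{\theta^2-2}}{\pi b^2}\Big)^{\omega},\qquad \varphi=\sum_{j\ge0}(2\rho)^{-j}(g^\theta\mathcal K)^j\,g^{(1+\theta)/2}. \tag{6}$$

Here $g^\theta\mathcal K$ is the operator $f\mapsto g^\theta\cdot\mathcal Kf$.

**Step 4: Compare distant candidates.** Shift the grid $\tau\mathbb Z$ by an independent uniform variable on $[0,\tau)$. Call a grid point $b$ a *winner* if $\varphi(\mathbf z-b\xi)>\varphi(\mathbf z-b'\xi)$ for every grid point $b'$ with $|b-b'|\ge2r$. Any two winners are less than $2r$ apart. Let $\widehat b$ be the midpoint of the extreme winners, or zero if there is none. Return $\widehat\beta=\widehat b\,\chi/\|\mathbf Q\mathbf x\|$.

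The guarantee below allows small perturbations, which will absorb the error from estimating factors.

**Proposition 1** *Assume Conditions 1 and 2, except that a fixed vector $\mu$ may be added to the mean of $\mathbf x$ and a fixed vector $\nu$ to the right side of (4), with $\|\mathbf Q\mu\|,\|\mathbf Q\nu\|\le1$. There is an absolute constant $C$ such that, for large $T$ and uniformly over these models,*

$$\mathbb P\{|\widehat\beta-\beta|\ge(1+2\eta)r\}\le\exp\{-(1-C\eta)\Lambda(r)\}.$$

### 2.3 Least Favorable Errors

**Proposition 2** *Assume Condition 2 and fix $\epsilon>0$. Let the entries of $(\mathbf x,\mathbf Z)$ be i.i.d. $N(0,1)$, let $\beta=\pm r$ with equal probabilities, and let $\gamma\sim N(0,\varsigma^2\mathbf I)$, all independently. For large $T$ there is a symmetric law with variance at most one with the following property. If the errors are drawn independently from it and $\varsigma$ is large enough, every rule misidentifies the sign of $\beta$ with probability at least $\exp\{-(1+\epsilon)\Lambda(r)\}$.*

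The intuition is as follows. Locating one outlier takes about $L$ nats of information. In $m$ residual dimensions, an outlier therefore stays hidden if it raises the residual variance by a factor below $1+2L/m$. Once hidden, it helps to hide a slightly larger one. A geometric ladder of outliers thus looks like Gaussian noise with an inflated variance. Summing the logarithmic probability costs of its rungs produces the dilogarithm.

**Remark 2** *Treating outliers as a sparse signal follows Candès and Tao (2005) and She and Owen (2011). Geometric power allocation comes from sparse superposition codes (Joseph and Barron, 2014), and our bound for one rung is the soft covering argument of Hayashi (2006). The upper bound combines the sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976), two-part coding (Barron and Cover, 1991) and estimation by pairwise tests (Birgé, 1983). It was suggested by Stam's (1959) inequality between entropy and Fisher information.*

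## 3. Homogeneity Structure Learning

We now return to model (1) with latent factors.

### 3.1 Detect the Homogeneity Structure

**Condition 3** *The number $q$ is fixed and known, the factor path is arbitrary and nonrandom, and for a constant $C_0$:*

*(a) The $\mathbf u_{it}\sim N(0,\mathbf\Sigma_i)$ are independent, with unknown $\mathbf I\preceq\mathbf\Sigma_i\preceq C_0\mathbf I$.*

*(b) The errors are independent of $\{\mathbf u_{it}\}$. For each $i$, they are martingale differences with conditional variances at most one.*

*(c) Each $\lambda_i$ and each row of $\mathbf B_i$ has norm at most $C_0$, and $\sigma_q^2(N^{-1}\sum_i\mathbf B_i)\ge p/C_0$.*

The errors may be arbitrarily dependent across units. We call the coefficients *$\Delta$-separated* if any two of them are equal or differ by at least $\Delta$. The number of groups, their sizes and their values are unrestricted.

**Algorithm 1** (input: the data and $\epsilon>0$)

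1. Solve $\Lambda(r)=(1+\epsilon)\log(Np)$ for $r$.
2. Let $\mathbf X_i$ be the $T\times p$ covariate matrix of unit $i$. Let $\widehat{\mathbf F}_i$ hold the $q$ leading left singular vectors of $N^{-1}\sum_{i'\ne i}\mathbf X_{i'}$.
3. Estimate each $\beta_{ij}$ by the estimator attaining Theorem 1 at radius $r$ (Appendix A.5). Take for $\mathbf Z$ the intercept, $\widehat{\mathbf F}_i$ and the other columns of $\mathbf X_i$.
4. Sort the $Np$ estimates, and cut wherever two neighbors differ by more than $2r$.

Averaging over units and sorting the estimates follow Xiao, Ke and Li (2021). The use of cross-sectional averages goes back to Pesaran (2006).

**Theorem 2** *Let $T=o(N)$ and $m/\log N\to\infty$, and fix $\epsilon\in(0,1)$. Consider the models satisfying Condition 3 with $\Delta$-separated coefficients.*

*(a) If $\Lambda(\Delta/4)\ge(1+\epsilon)\log(Np)$, Algorithm 1 recovers $K$ and the partition with probability tending to one, uniformly over these models.*

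*(b) If $\Lambda(\Delta/2)\le(1-\epsilon)\log N$, the worst-case probability of recovering the partition tends to zero for every procedure.*

### 3.2 The Minimal Panel Length

The function $\mathcal D$ varies slowly at infinity. For a fixed gap, the difference between $\Delta/4$ and $\Delta/2$ therefore disappears.

**Corollary 2** *Fix $\Delta>0$ and $\epsilon\in(0,1)$. Suppose that $\log p=o(\log N)$ and $\ell=\log(p/\log N)\to\infty$, and put*

$$m_*=\frac{4\,\ell\,\log N}{(\log\ell)^2}.$$

*Over the models in Theorem 2, uniformly consistent recovery is possible if $T\ge p+(1+\epsilon)m_*$. It is impossible if $T\le p+(1-\epsilon)m_*$.*

With Gaussian errors and observed factors, least squares needs only $T=p+O(\log N)$. Finite variance multiplies the required surplus by a diverging factor. The leading constant depends on neither the gap nor the variance bound.

**Remark 3** *The results have four limits. The upper bounds use Gaussian innovations in the regressor of interest, whereas Xiao, Ke and Li (2021) allow heavy-tailed $\mathbf u_{it}$. The estimator is explicit, but we do not claim that it runs in polynomial time. The least favorable laws change with $T$, so the lower bounds do not apply under a fixed bound on a moment of order above two. Finally, Theorem 2(b) uses partitions with many singletons, and it makes no claim when $K$ is known to be small.*

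## Appendix A. Proof of Section 2

The function $\mathcal D$ is increasing and concave, and

$$\max\{\log(1+x),\,x-x^2/4\}\le\mathcal D(x)\le x.$$

Also $\mathcal D(x)\ge\frac12\log^2x$ for $x\ge1$, with ratio tending to one as $x\to\infty$. By concavity, $\Lambda$ decreases in $L$, and

$$\Lambda(ar)\le a^2\Lambda(r)\qquad(a\ge1). \tag{7}$$

In Sections A.1–A.3 we use (5) and write $\Lambda=\Lambda(r)$ and $\bar\Lambda=m\mathcal D(R)/(2\bar L)$. The bounds above give $(1-\eta)\Lambda\le\bar\Lambda\le\Lambda$ and $\omega\le\bar\Lambda$. Since $R\ge\eta$ and $\bar\Lambda=o(m)$,

$$\bar L\to\infty,\qquad\theta\to0,\qquad\log(1/\theta)=o(\bar L). \tag{8}$$

Put $z=mr^2/2\ge\Lambda$. Since $L=o(m)$, we have $R\le z$ for large $T$. Concavity then gives $\omega\ge\log(1+z)$ and $\bar\Lambda\ge\mathcal D(z)$. Hence $\omega\to\infty$ and $\log(r/\tau)=o(\bar\Lambda)$. For $\omega\ge1$ we have $\sum_{b\in\mathcal B}(2r/|b|)^{2\omega}\le2(1+2r/\tau)$. Therefore

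$$\log(2\rho)\le\omega\log\frac{\theta}{2\pi r^2}-2\omega+o(\bar\Lambda). \tag{9}$$

All remainders are uniform over the models for fixed $\eta$.

### A.1 A Property of the Score

**Lemma 1** *The function $\varphi$ is positive and finite almost everywhere, and $\mathcal K\varphi\le2\rho\,g^{-\theta}\varphi$.*

**Proof.** The sharp Young inequality states that, for $a_1,a_2,a_3>1$ with $\sum_j1/a_j=2$,

$$\Big|\int_{\mathbb R^m} f_1\,(f_2*f_3)\Big|\le\prod_{j=1}^3C_{a_j}^m\|f_j\|_{a_j},\qquad C_a^2=\frac{a^{1/a}}{(a')^{1/a'}},$$

where $a'$ is the conjugate exponent. Take $1/a_1=1/a_3=(1+\theta)/2$, $1/a_2=1-\theta$ and $f_2=\phi_{b^2}$. Direct integration gives

$$C_{a_2}^m\|\phi_{b^2}\|_{a_2}=\{\theta/(2\pi b^2)\}^\omega.$$

Moreover,

$$\log C_{a_1}^2=\theta\log2-\tfrac12\{(1+\theta)\log(1+\theta)-(1-\theta)\log(1-\theta)\}.$$

The expression in braces equals $2\theta-\sum_{k\ge1}\theta^{2k+1}/\{k(2k+1)\}$, which is at least $2\theta-\theta^3$. Thus $C_{a_1}^{2m}\le(4e^{\theta^2-2})^\omega$.

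Hölder's inequality and $\int g\le1$ give $\|g^{\theta/2}f\|_{a_1}\le\|f\|_2$. Summing over $b$ shows that $\mathcal T=g^{\theta/2}\mathcal Kg^{\theta/2}$ has norm at most $\rho$ on $L^2(\mathbb R^m)$.

It follows that $\psi=\sum_{j\ge0}(2\rho)^{-j}\mathcal T^j\sqrt g$ is a positive function in $L^2$. Monotone convergence gives $\mathcal T\psi\le2\rho\psi$. Since $\varphi=g^{\theta/2}\psi$, the lemma follows. ■

### A.2 The Code Length of the Residual

Let $\mathbb P$ be the law of $(\varepsilon,\mathbf n)$, and put $\mathbf e=\mathbf Q\varepsilon+\mathbf Q\nu+\eta\mathbf n$.

**Lemma 2** *Let $\widetilde{\mathbb P}$ have a bounded positive density with respect to $\mathbb P$, with relative entropy $\mathrm{KL}\le\bar\Lambda$. Then*

$$\theta\,\widetilde{\mathbb E}\{-\log g(\mathbf e)\}\le\omega\log\frac{2\pi r^2}\theta+2\omega-\bar\Lambda+\mathrm{KL}+\{13\eta+o(1)\}\bar\Lambda.$$

**Proof.** Let $\mathbb E_t$ and $\widetilde{\mathbb E}_t$ denote expectations given $\varepsilon_1,\ldots,\varepsilon_{t-1}$. Let $W_t$ be the conditional likelihood ratio of $\varepsilon_t$ under the two laws. Put $\mathrm{KL}_t=\mathbb E_t(W_t\log W_t-W_t+1)$. The chain rule gives $\widetilde{\mathbb E}\sum_t\mathrm{KL}_t\le\mathrm{KL}$.

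Write $d_t=W_t1\{W_t>2\}$. Pointwise comparison with $x\log x-x+1$ yields

$$\mathbb E_t[(W_t-1)^21\{W_t\le2\}]\le3\,\mathrm{KL}_t,\qquad \mathbb E_td_t\le6\,\mathrm{KL}_t. \tag{10}$$

*The total size of the outliers.* Define

$$V_t=h_t\varepsilon_t^2+d_t/\eta,\qquad G=\widetilde{\mathbb E}\sum_t\log(1+\theta V_t/2).$$

By Jensen's inequality and (10),

$$\widetilde{\mathbb E}_t\log\frac{1+\theta V_t/2}{W_t}\le\log\mathbb E_t(1+\theta V_t/2)\le\frac{\theta h_t}2+\frac{3\theta}{\eta}\mathrm{KL}_t.$$

Since $\widetilde{\mathbb E}_t\log W_t=\mathrm{KL}_t$, summing over $t$ gives

$$G\le\omega+\mathrm{KL}+o(\bar\Lambda). \tag{11}$$

*The residual after removing outliers.* Fix $s\ge\eta$. Put

$$O_t=1\{V_t>2\bar Ls\},\qquad \varepsilon_t^0=\varepsilon_t(1-O_t),\qquad b_t=\widetilde{\mathbb E}_t\varepsilon_t^0.$$

Because $\mathbb E_t\varepsilon_t=0$, we have $b_t=\mathbb E_t[\{W_t(1-O_t)-1\}\varepsilon_t]$. If $O_t=1$, then $W_t>2$ or $h_t\varepsilon_t^2>2\bar L\eta$. The Cauchy–Schwarz and Markov inequalities, together with (10), give

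$$b_t^2\le\mathbb E_t\{(W_t-1)^2(1-O_t)\}+\mathbb E_tO_t\le6\,\mathrm{KL}_t+\widetilde{\mathbb E}_t\{d_t(1-O_t)\}+\frac{h_t}{2\bar L\eta}.$$

The variables $\varepsilon_t^0-b_t$ are martingale differences under $\widetilde{\mathbb P}$. Hence

$$\widetilde{\mathbb E}\|\mathbf Q(\varepsilon^0-\mathbf b)\|^2\le\widetilde{\mathbb E}\sum_th_t\varepsilon_t^2(1-O_t).$$

We now use $\|\mathbf Q\mathbf b\|\le\|\mathbf b\|$ and $\|\mathbf a+\mathbf a'\|^2\le(1+\eta)\|\mathbf a\|^2+(1+\eta^{-1})\|\mathbf a'\|^2$. Since $\mathrm{KL}=o(m)$ and $\bar L\to\infty$,

$$\widetilde{\mathbb E}\|\mathbf Q\varepsilon^0\|^2\le(1+\eta)\widetilde{\mathbb E}\sum_tV_t(1-O_t)+o(m).$$

The entropy inequality and $\mathbb Ee^{\|\mathbf n\|^2/4}=2^{m/2}$ give $\widetilde{\mathbb E}\|\mathbf n\|^2\le4\,\mathrm{KL}+2m\log2\le2m$ for large $T$. Thus $\widetilde{\mathbb E}\|\mathbf Q\nu+\eta\mathbf n\|^2\le2+4\eta^2m$. For large $T$, uniformly in $s\ge\eta$, we obtain

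$$\widetilde{\mathbb E}\|\mathbf Q\varepsilon^0+\mathbf Q\nu+\eta\mathbf n\|^2\le(1+\eta)^2\,\widetilde{\mathbb E}\sum_tV_t(1-O_t)+6\eta m. \tag{12}$$

*Coding the outliers.* If $O_t=1$, round $\sqrt{h_t}\,\varepsilon_t$ at random to an adjacent integer $k_t$, without bias and independently over $t$. Otherwise put $k_t=0$. The mean of $\|\mathbf e-\sum_tk_t\mathbf v_t\|^2$ exceeds the left side of (12) by at most $\widetilde{\mathbb E}\sum_tO_t/4$. Also $k_t^2\le(4/\theta)(1+\theta V_t/2)$, so

$$-\log\Pi(\mathbf k)\le\omega+\sum_tO_t\{\bar L+\log(32/\theta^2)+\log(1+\theta V_t/2)\}.$$

By (8), $\log(32/\theta^2)+1/(8\eta)\le\eta\bar L$ for large $T$. Bounding $g_s$ below by the term with index $\mathbf k$, we get

$$\widetilde{\mathbb E}\{-\log g_s(\mathbf e)\}\le\frac m2\log(2\pi s)+(1+\eta)^2\,\widetilde{\mathbb E}\sum_t\min\Big(\frac{V_t}{2s},\bar L\Big)+\frac{3\eta m}s+\omega+G. \tag{13}$$

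*Averaging over scales.* The measure $w$ satisfies, for $a\ge0$,

$$\kappa\int\min(a/u,1)\,dw=\log\{1+\min(a,R)\},\qquad \int\frac\kappa u\,dw=1,\qquad \kappa\int\log\frac uR\,dw=\kappa-\mathcal D(R).$$

The first two identities follow by direct integration. The third follows by parts, since $u/(1+u)^2$ is the derivative of $\log(1+u)-u/(1+u)$.

Take $s=\eta+u/\kappa$. The identities imply

$$\theta\int\min\Big(\frac{V_t}{2s},\bar L\Big)dw\le\log(1+\theta V_t/2),\qquad\int\frac{dw}s\le1.$$

Using $\log s\le\log(u/\kappa)+\eta\kappa/u$ and $R/\kappa=r^2/\theta$, they also imply

$$\omega\int\log(2\pi s)\,dw\le\omega\log\frac{2\pi r^2}\theta+\omega-\bar\Lambda+\eta\omega.$$

Multiply (13) by $\theta$ and integrate against $w$. This gives

$$\theta\,\widetilde{\mathbb E}\{-\log g(\mathbf e)\}\le\omega\log\frac{2\pi r^2}\theta+\omega-\bar\Lambda+7\eta\omega+(1+\eta)^2G+\theta(\omega+G).$$

The lemma follows from (11), since $\omega\le\bar\Lambda$, $\mathrm{KL}\le\bar\Lambda$ and $\theta\to0$. ■

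### A.3 Proof of Proposition 1

We have $\mathbf z=\beta^0\xi+\mathbf e$ with $\beta^0=\beta\|\mathbf Q\mathbf x\|/\chi$. Let $b^0$ be the grid point nearest to $\beta^0$. The offset $U=\beta^0-b^0$ is uniform on $[-\tau/2,\tau/2]$ and independent of $(\mathbf x,\chi,\varepsilon,\mathbf n)$. The point $b^0$ is a winner outside the event

$$\mathcal F=\{\varphi(\mathbf e+U\xi+b\xi)\ge\varphi(\mathbf e+U\xi)\text{ for some }b\in\mathcal B\}.$$

Let $\mathcal F'=\{\chi>(1+\eta)\|\mathbf Q\mathbf x\|\}$. Outside $\mathcal F\cup\mathcal F'$, and for large $T$,

$$|\widehat\beta-\beta|\le(1+\eta)(r+\tau/2)<(1+2\eta)r.$$

First suppose that $\mathbf Q\mu=0$, and replace $U$ by zero. Then $\xi\sim N(0,\mathbf I_m)$ is independent of $\mathbf e$, and $\mathbf e$ has a density. By Markov's inequality and Lemma 1, $\mathcal F$ has probability at most

$$P_0=\mathbb E\Psi,\qquad\Psi=\min\{1,\,2\rho\,g(\mathbf e)^{-\theta}\}.$$

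Suppose that $P_0>e^{-\bar\Lambda}$, and define $d\widetilde{\mathbb P}=(\Psi/P_0)\,d\mathbb P$. Then $\mathrm{KL}\le\log(1/P_0)\le\bar\Lambda$. By (9) and Lemma 2,

$$\log P_0=\widetilde{\mathbb E}\log\Psi-\mathrm{KL}\le\log(2\rho)+\theta\,\widetilde{\mathbb E}\{-\log g(\mathbf e)\}-\mathrm{KL}\le-\{1-13\eta-o(1)\}\bar\Lambda.$$

The final bound holds trivially if $P_0\le e^{-\bar\Lambda}$.

Restoring $U$ shifts the Gaussian vector $\eta\mathbf n$ by $U\xi$. The corresponding likelihood ratio has moment of order $1/\eta$ at most $\mathbb E\exp\{\|\xi\|^2/(8m)\}\le2$. Hölder's inequality gives $\mathbb P(\mathcal F)\le2P_0^{1-\eta}$. Since $v\ge1$, chi-square tail bounds give $\mathbb P(\mathcal F')\le2e^{-c_\eta m}$ for some $c_\eta>0$. This is negligible because $\Lambda=o(m)$.

Finally, restoring $\mu$ shifts $\mathbf Q\mathbf x\sim N(0,v\mathbf I_m)$ by a vector of norm at most one. By Hölder's inequality again, a probability $P$ becomes at most $e^{1/(2\eta)}P^{1-\eta}$. Combining these bounds with $\bar\Lambda\ge(1-\eta)\Lambda$ completes the proof. ■

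### A.4 Proof of Proposition 2

In this section,

$$R=Lr^2,\quad\kappa=\log(1+R),\quad\theta=\kappa/L,\quad c=2L/m,\quad\omega=\kappa/c=m\theta/2.$$

Thus $\Lambda=\mathcal D(R)/c\ge\omega$, $c\to0$ and $\theta\to0$. Fix $\eta\in(0,1/10)$.

We use the following fact twice. Consider a nondegenerate jointly Gaussian pair. Let $\imath$ be the logarithm of its joint density divided by the product of its marginal densities, so that $I=\mathbb E\imath$ is its mutual information. Then

$$\mathbb Ee^{\eta\imath}\le e^{\eta(1+\eta)I}. \tag{14}$$

Indeed, a canonical coordinate with squared correlation $\varrho$ contributes $-\frac12\log(1-\varrho)$ to $I$. It contributes the factor $(1-\varrho)^{-\eta/2}(1-\eta^2\varrho)^{-1/2}$ to the left side, and $1-\eta^2\varrho\ge(1-\varrho)^{\eta^2}$.

**Step 1: Reduction to $m$ dimensions.** The column space of $\mathbf Z$ is uniformly distributed. We may therefore couple $\mathbf Z$ with an $m\times T$ matrix $\mathbf H$ of i.i.d. $N(0,1/T)$ entries so that $\mathbf H\mathbf Z=0$, independently of the other variables.

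Given the design and $\mathbf H$, observing $\mathbf y$ is equivalent to observing $\mathbf H\mathbf y$ and $\mathbf Z^+\mathbf y=\gamma+\mathbf Z^+(\beta\mathbf x+\varepsilon)$, where $\mathbf Z^+$ is the pseudoinverse. As $\varsigma\to\infty$, replacing the latter vector by $\gamma$ changes the joint law of $\beta$ and the data by $o(1)$ in total variation, by dominated convergence. The Bayes error thus converges to that of the experiment in which one observes

$$\mathbf H,\qquad\xi=\mathbf H\mathbf x,\qquad\mathbf z=\beta\xi+\mathbf H\varepsilon.$$

Given $\mathbf H$, we have $\xi\sim N(0,\mathbf S)$ with $\mathbf S=\mathbf H\mathbf H^{\mathrm T}$.

By passing to subsequences, we may assume that $R\to0$ or that $R$ is bounded away from zero. If $R\to0$, take standard Gaussian errors. With $\bar\Phi$ the normal tail function, the Bayes error is

$$\mathbb E\bar\Phi(r\chi)\ge\bar\Phi(r\sqrt m)=e^{-(1+o(1))\Lambda},$$

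where $\chi^2\sim\chi^2_m$ and we used convexity. From now on $R$ is bounded away from zero. Then $\Lambda=o(m)$ forces $L\to\infty$, so $m/T\to0$.

**Step 2: The error law.** Let $J$ be the least integer with $R(1+\eta)^{-J}\le\eta\min(R,1)$. Put $u_j=R(1+\eta)^{j-J}$ for $0\le j\le J$, and

$$k_0=\Big\lceil\frac{\eta}{(1-\eta)c}\Big\rceil,\qquad a_j=\frac{u_j-u_{j-1}}{\kappa k_0},\qquad n_j=\frac{k_0}{1+u_j}\qquad(1\le j\le J).$$

Then $k_0\to\infty$, $J=O(\kappa)$ and $k:=Jk_0=O(\omega)=o(m)$.

Let $\varepsilon_t$ be the sum of an $N(0,2u_0/\kappa)$ variable and an independent outlier. For each $j$, the outlier takes each of the values $\pm\sqrt{Ta_j}$ with probability $n_j/(2T)$. Otherwise it is zero. The variance of $\varepsilon_t$ is

$$\frac{2u_0}\kappa+\frac1\kappa\sum_j\frac{u_j-u_{j-1}}{1+u_j}\le3\eta+1.$$

We rescale at the end of the proof.

Let $\mathcal E$ be the event that exactly $k_0$ outliers of each type $j$ occur. With $n=\sum_jn_j\le k$,

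$$\mathbb P(\mathcal E)=\frac{T!}{(T-k)!\,(k_0!)^J}\Big(1-\frac nT\Big)^{T-k}\prod_j\Big(\frac{n_j}T\Big)^{k_0}.$$

Stirling's formula and $k=o(T)$ give

$$-\log\mathbb P(\mathcal E)\le k_0\sum_jF(u_j)+o(k),\qquad F(u)=\log(1+u)-\frac u{1+u}.$$

Since $F'(u)=u/(1+u)^2$, the function $F$ is increasing and $F\{(1+\eta)u\}\le(1+\eta)^2F(u)$. Consequently,

$$\sum_jF(u_j)\le\frac{(1+\eta)^2}{\log(1+\eta)}\int_0^R\frac{F(u)}u\,du=\frac{(1+\eta)^2}{\log(1+\eta)}\{\mathcal D(R)-\kappa\}.$$

With $C$ denoting absolute constants, it follows that

$$-\log\mathbb P(\mathcal E)\le(1+C\eta)(\Lambda-\omega)+o(\Lambda). \tag{15}$$

The Bayes error is at least $\mathbb P(\mathcal E)$ times the Bayes error given $\mathcal E$. We now bound the latter.

**Step 3: The outliers are hidden.** Let $M=\lfloor T/k\rfloor$, so that $\log M\ge L$ for large $T$. Given $\mathcal E$, the outliers can be generated as follows. Draw $k$ disjoint sets of $M$ periods at random, assign $k_0$ sets to each type, and place one outlier with a random sign uniformly in each set.

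Reveal the sets, their types and the signs. This can only reduce the Bayes error. Order the sets by increasing type. The contribution of set $l$ to $\mathbf H\varepsilon$ is a uniformly chosen member $\mathbf c_l$ of a list $\mathcal C_l$ determined by $\mathbf H$. The lists are independent, and a list of type $j$ consists of $M$ i.i.d. $N(0,a_j\mathbf I_m)$ vectors.

The event $\mathcal H=\{\|\mathbf S-\mathbf I_m\|\le\eta\}$ has probability tending to one, since $m/T\to0$. On $\mathcal H$, the Gaussian part of $\mathbf H\varepsilon$ is the sum of $\mathbf e_0\sim N(0,(u_0/\kappa)\mathbf I_m)$ and a conditionally independent Gaussian vector. We reveal the latter as well. The remaining noise is $\mathbf e_k$, where

$$\mathbf e_l=\mathbf e_0+\mathbf c_1+\cdots+\mathbf c_l.$$

Define these sums for every $\mathbf H$, with $\mathbf e_0$ independent of everything else. Let $f_{\mathbf H}$ be the density of $\mathbf e_k$ given $\mathbf H$. The unconditional density of $\mathbf e_k$ is exactly $\phi_V$, where $V=R/\kappa=r^2/\theta$.

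By the chain rule and data processing,

$$I(\mathbf H;\mathbf e_k)=\sum_lI(\mathcal C_l;\mathbf e_k\mid\mathcal C_{l+1},\ldots,\mathcal C_k)\le\sum_lI(\mathcal C_l;\mathbf e_l).$$

Suppose that set $l$ has type $j$. Then $\mathbf e_{l-1}$ is an isotropic Gaussian vector with variance at least $u_{j-1}/\kappa$, independent of $(\mathcal C_l,\mathbf c_l)$. The Gaussian pair $(\mathbf c_l,\mathbf e_l)$ therefore has mutual information at most

$$\frac m2\log(1+\eta/k_0)\le(1-\eta)L\le(1-\eta)\log M.$$

Let $\imath$ be its information density. Given $(\mathbf c_l,\mathbf e_l)$, each unused member $\mathbf c$ of the list satisfies $\mathbb E e^{\imath(\mathbf c,\mathbf e_l)}=1$. Jensen's inequality, the bound $\log(1+x)\le x^\eta/\eta$ and (14) give

$$I(\mathcal C_l;\mathbf e_l)=\mathbb E\log\Big\{\frac1M\sum_{\mathbf c\in\mathcal C_l}e^{\imath(\mathbf c,\mathbf e_l)}\Big\}\le\mathbb E\log\Big\{1+\frac{e^{\imath(\mathbf c_l,\mathbf e_l)}}M\Big\}\le\frac{M^{-\eta^3}}\eta.$$

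Hence $I_0:=I(\mathbf H;\mathbf e_k)=o(k)=o(\Lambda)$.

Let $Y=f_{\mathbf H}(\mathbf e_k)/\phi_V(\mathbf e_k)$. We have $\mathbb P(Y<1/4)\le1/4$ and $\mathbb E(\log Y)_+\le I_0+1$. So, with probability at least $1/4$, both $\mathcal H$ and $1/4\le Y\le e^{4(I_0+1)}$ hold. Define

$$\mathcal A_{\mathbf H}=\{f_{\mathbf H}\ge\phi_V/4\},\qquad p_{\mathbf H}=\int_{\mathcal A_{\mathbf H}}\phi_V.$$

Changing measure gives

$$\mathbb E(1_{\mathcal H}\,p_{\mathbf H})\ge\tfrac14e^{-4(I_0+1)}=e^{-o(\Lambda)}. \tag{16}$$

**Step 4: The two hypotheses overlap.** Fix $\mathbf H\in\mathcal H$. Under an auxiliary law $\mathbb P_*$, let $\xi\sim N(0,\mathbf S)$ and $\mathbf z\sim N(0,V\mathbf I-r^2\mathbf S)$ be independent.

Both residuals $\mathbf e_\pm=\mathbf z\mp r\xi$ have density $\phi_V$. Their cross-covariance is $V(\mathbf I-2\theta\mathbf S)$, which is positive definite for large $T$. They are therefore conditionally i.i.d. given a common Gaussian component. By Jensen's inequality,

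$$\mathbb P_*(\mathbf e_+\in\mathcal A_{\mathbf H},\ \mathbf e_-\in\mathcal A_{\mathbf H})\ge p_{\mathbf H}^2.$$

A nonrandomized Bayes rule splits this event according to its decision. One part, say $B$, has $\mathbb P_*(B)\ge p_{\mathbf H}^2/2$. By symmetry, suppose that the rule chooses $-r$ on $B$.

Let $\mathbb P_\otimes$ be the product of the $\mathbb P_*$-marginals of $\xi$ and $\mathbf e_+$. Under $\beta=r$, these two vectors are independent and $\mathbf e_+$ has density $f_{\mathbf H}$. The probability of $B$ under $\beta=r$ is thus at least $\mathbb P_\otimes(B)/4$.

Under $\mathbb P_*$, the pair $(\xi,\mathbf e_+)$ has mutual information

$$I_*=-\tfrac12\log\det(\mathbf I-\theta\mathbf S)\le\{1+\eta+o(1)\}\,\omega.$$

Hölder's inequality and (14) give

$$\mathbb P_\otimes(B)\ge\mathbb P_*(B)^{1+1/\eta}e^{-(1+\eta)I_*}.$$

So the Bayes error given $\mathbf H$ is at least $\frac18(p_{\mathbf H}^2/2)^{1+1/\eta}e^{-(1+\eta)I_*}$. Average over $\mathbf H$, using Jensen's inequality and (16). The Bayes error given $\mathcal E$ is then at least $\exp\{-(1+C\eta)\omega-o(\Lambda)\}$.

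Together with (15), this gives the lower bound $\exp\{-(1+C\eta)\Lambda-o(\Lambda)\}$. To make the variance at most one, apply the construction with $r\sqrt{1+3\eta}$ in place of $r$ and divide the response by $\sqrt{1+3\eta}$. By (7), this only changes $C$. Taking $\eta$ small completes the proof. ■

### A.5 Proofs of Theorem 1 and Corollary 1

Apply Proposition 1 with $r/(1+2\eta)$ in place of $r$, use (7), and let $\eta\to0$ sufficiently slowly. This gives the upper bound in Theorem 1, also in the presence of the perturbations $\mu$ and $\nu$.

An estimate that is closer than $r$ to $\beta=\pm r$ has the correct sign. Proposition 2 therefore gives the lower bound. Its model satisfies Condition 1 given $\mathbf Z$, so the bound also applies to $\mathcal R(r)$.

For Corollary 1, apply Theorem 1 at the radii solving $\Lambda(r)=(1\pm\epsilon)s$. Since $\mathcal R$ is nonincreasing and $\epsilon$ is arbitrary, $\Lambda(r_*)\sim s$. Equivalently,

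$$\mathcal D(2a\mathcal V)\sim2a.$$

Parts (i)–(iii) follow from the behavior of $\mathcal D$ at zero and infinity, and from $\mathcal D(x)<x$ for $x>0$. The last assertion follows because

$$\frac sm\log\frac{eT}s=a+\frac sm\log\frac ms=a+o(1).\qquad ■$$

## Appendix B. Proof of Section 3

### B.1 Proof of Theorem 2

**Part (a).** The radius in Algorithm 1 satisfies $r\le\Delta/4$. It also satisfies Condition 2, because $p<T=o(N)$ and $m/\log N\to\infty$.

Let $\mathbf F$ be the $T\times q$ factor matrix, and write

$$N^{-1}\sum_{i'\ne i}\mathbf X_{i'}=\mathbf F\bar{\mathbf B}_i^{\mathrm T}+\bar{\mathbf U}_i.$$

Condition 3(c) gives $\sigma_q(\bar{\mathbf B}_i)\ge\sqrt{p/C_0}-C_0\sqrt p/N$. The rows of $\bar{\mathbf U}_i$ are i.i.d. Gaussian with covariance at most $(C_0/N)\mathbf I$. A standard Gaussian $T\times p$ matrix has norm above $\sqrt T+\sqrt p+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence, with probability at least $1-1/N$,

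$$\|\bar{\mathbf U}_i\|^2\le C(T+\log N)/N\quad\text{for all }i. \tag{17}$$

Here and below, $C$ depends only on $C_0$.

Let $\mathbf P_i$ be the projection onto the orthogonal complement of $\widehat{\mathbf F}_i$. The $(q+1)$th singular value of the averaged matrix is at most $\|\bar{\mathbf U}_i\|$. Thus $\|\mathbf P_i\mathbf F\bar{\mathbf B}_i^{\mathrm T}\|\le2\|\bar{\mathbf U}_i\|$. The $i$th inequality in (17) therefore implies

$$\|\mathbf P_i\mathbf F\|^2\le C(T+\log N)/(Np)=o(1/p). \tag{18}$$

Fix $(i,j)$. Condition on the covariates of the other units, assumed to satisfy the $i$th inequality in (17). Condition also on the other covariates $\mathbf X_{i,-j}$ of unit $i$. This fixes $\mathbf Z$.

Given the other coordinates, $u_{itj}$ is Gaussian with mean $\mathbf a^{\mathrm T}\mathbf u_{it,-j}$ and variance $1/(\mathbf\Sigma_i^{-1})_{jj}\ge1$, where $\|\mathbf a\|^2\le C_0$. Let $\mathbf b_{ij}^{\mathrm T}$ be the $j$th row of $\mathbf B_i$. The model of Proposition 1 holds with

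$$\mu=\mathbf F(\mathbf b_{ij}-\mathbf B_{i,-j}^{\mathrm T}\mathbf a),\qquad\nu=\mathbf F\lambda_i.$$

The vectors multiplying $\mathbf F$ have norms $O(\sqrt p)$, and $\mathbf Q=\mathbf Q\mathbf P_i$. By (18), $\|\mathbf Q\mu\|$ and $\|\mathbf Q\nu\|$ tend to zero. Section A.5 and a union bound give

$$\mathbb P\Big(\max_{i,j}|\widehat\beta_{ij}-\beta_{ij}|\ge r\Big)\le N^{-1}+Np\,e^{-(1-o(1))\Lambda(r)}\to0.$$

Outside this event, estimates in the same group differ by less than $2r$. Estimates in different groups differ by more than $\Delta-2r\ge2r$. The cuts therefore reproduce the partition.

**Part (b).** Choose $r\ge\Delta/2$ with $\Lambda(r)=(1-\epsilon)\log N$. Take $\mathbf f_t=0$, $\alpha_i=0$ and $\mathbf\Sigma_i=\mathbf I$. Independently draw $\beta_{i1}=\pm r$ with equal probabilities and $\beta_{ij}\sim N(0,\varsigma^2)$ for $j\ge2$. For fixed $(N,T)$, the probability that these coefficients are $\Delta$-separated tends to one as $\varsigma\to\infty$.

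Each unit is an instance of Proposition 2 with $T-p+1=m+q+1$ in place of $m$. This changes $\Lambda$ by a factor $1+o(1)$. Give all units independent errors from the law in that proposition. For large $\varsigma$, the Bayes error for each sign is at least

$$N^{-(1+\epsilon)(1-\epsilon)-o(1)}=N^{-1+\epsilon^2-o(1)}.$$

The units are independent. No rule therefore finds all $N$ signs with probability above $\exp\{-N^{\epsilon^2-o(1)}\}$. The partition determines the signs up to one global flip, so the probability of recovering it is at most twice this amount. Letting $\varsigma\to\infty$ and then $N\to\infty$ proves the claim. ■

### B.2 Proof of Corollary 2

Surplus periods can be discarded, so it suffices to consider $T=p+am_*+O(1)$ with $a=1\pm\epsilon$. Then $m\sim am_*$, $m/\log N\to\infty$ and $T=o(N)$. Moreover $m/p=O(\ell e^{-\ell})\to0$, and hence $L=\ell+O(\log\ell)$. For every fixed $r>0$,

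$$\Lambda(r)\sim\frac{m}{4L}\log^2(Lr^2)\sim\frac{am_*(\log\ell)^2}{4\ell}=a\log N.$$

Since $\log(Np)\sim\log N$, both assertions follow from Theorem 2 with $\epsilon/2$ in place of $\epsilon$. ■
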